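# Upper and Lower Bounds on the Pivots of the Scaling Network Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja and Orlin proved that the primal network simplex algorithm with their scaling pivot rule, which includes Dantzig's rule, solves a minimum cost flow problem in $O(nmU\log C)$ pivots. Here the network has $n$ nodes, $m$ arcs, integer capacities at most $U$, and integer costs of magnitude at most $C$. We show that this bound is tight in all four parameters at once, even for Dantzig's rule, when $n\le m\le n^{2-\varepsilon}$ and $\log C\le n^{\eta/\log\log n}$ for a constant $\eta=\eta(\varepsilon)>0$. It is not tight everywhere. The factor $\log C$ can always be replaced by $\sqrt{m\log n}$, and in networks with $\Omega(n^2)$ arcs and no parallel arcs it can be replaced by $\sqrt{\log C}$. In terms of $m$, $U$ and $C$, the worst case of the scaling rule is $m^{2\pm o(1)}\,U\min\{\log C,\sqrt m\}$ pivots. The lower bounds assume that $U$ and $C$ exceed absolute constants and that $\log U$ is at most a small multiple of the network size. They let an adversary choose the starting basis and choose among the entering arcs that the rule permits.

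**Keywords:** Minimum cost flow problem, Network simplex algorithm, Scaling, Dantzig's rule, Lower bounds, Induced matchings.

---

This paper asks how far the pivot bound of Ahuja and Orlin [1988] for the minimum cost flow problem can be improved. Their *scaling rule* keeps a parameter $\Delta$, initially $2^{\lceil\log C\rceil}$. Any arc that violates its optimality condition by at least $\Delta/2$ may enter the basis, and $\Delta$ is halved when there is no such arc. They showed that each value of $\Delta$ accounts for $O(nmU)$ pivots if the bases are kept strongly feasible. Dantzig's rule selects an arc of largest violation, so each of its executions is an execution of the scaling rule.

We first recall what is known. Orlin [1985] had proved a bound of $O(nmU\log(mCU))$ for Dantzig's rule. The theorem of Kitahara and Mizuno [2013], applied to the perturbed problem of Section 1, gives the cost-independent bound $O(nm^2U\log(nmU))$ for that rule. For shortest paths, Hansen, Kaplan and Zwick [2014] proved that Dantzig's rule takes $O(mn\log n)$ pivots and can take $\Omega(n^2)$. Orlin [1997] gave a different pivot rule that is polynomial for all minimum cost flow problems.

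Zadeh [1973] constructed networks that require exponentially many pivots, and Cornelissen and Manthey [2020] gave a lower bound for Dantzig's rule under perturbed costs. Neither construction addresses the factor $\log C$. Le Bodic et al. [2015] and Deza, Pokutta and Pournin [2022] proved lower bounds for scaling methods on 0/1 polytopes, but they count augmentations rather than pivots. We know of no earlier example that attains the product $nmU\log C$.

We prove three results. A network is *simple* if it has no parallel arcs.

1. The scaling rule always takes $O(nmU\sqrt{m\log n})$ pivots. For Dantzig's rule this improves the Kitahara–Mizuno bound by a factor of at least $\sqrt m$. In simple networks with $m=\Omega(n^2)$, the number of pivots is also $O(nmU\sqrt{\log C})$ (Theorem 1).
2. The scaling rule can take $m^{2-o(1)}U\min\{\log C,\sqrt m\}$ pivots on a simple network with at most $m$ arcs, for $30\le U\le2^{m/20}$ (Theorem 2). Thus the factor $\log C$ saturates at $m^{1/2\pm o(1)}$.
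3. Dantzig's rule can take $\Omega(nmU\log C)$ pivots on a simple network, for $n\le m\le n^{2-\varepsilon}$, $30\le U\le2^{n/20}$ and $\log C\le n^{\eta/\log\log n}$ (Theorem 3). This range includes polynomially bounded costs.

In both lower bounds, $C$ is at least an absolute constant, and we choose the starting basis. We also choose among the permitted entering arcs, which for Dantzig's rule means that we break ties.

The upper bound suggests what a bad example should look like. To keep $L$ phases busy, each phase should be paid for by about $m/L$ arcs of its own, each offering a gain of about $L\Delta$ per unit of flow. We hide this gain from earlier phases by spreading it along paths of about $L$ arcs. Induced matchings allow all the phases to share these paths. We then release the gain in steps of size about $\Delta$, one unit of flow at a time, with $\Omega(n)$ degenerate pivots per step on average.

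## 1. Background

Networks are connected, all data are integers, capacities are positive, and $C\ge2$. Logarithms have base 2. An arc is *empty* or *full* if its flow is at the lower or upper bound, and *free* otherwise.

A basis tree is rooted at a node $t$. A node *hangs on* the arc that joins it to its parent. The potentials satisfy $\pi(t)=0$ and $\pi(i)-\pi(j)=c_{ij}$ on basic arcs, and we call $\pi(i)$ the *height* of $i$. The *violation* of a residual arc $(i,j)$ is $\pi(i)-\pi(j)-c_{ij}$, where reversing an arc negates its cost. A violation may be negative. A *phase* is the part of an execution with a given value of $\Delta$.

A basis is *strongly feasible* if the tree path from every node to $t$ consists of residual arcs. We use the leaving rule of Cunningham [1976], which preserves this property: the last blocking arc leaves, where the pivot cycle is traversed in the direction of augmentation from its node nearest to $t$.

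**Observation 1** (Cunningham [1976], Orlin [1985]). Add $1/n$ to the supply of every node other than $t$, and balance this at $t$. The feasible bases of this *perturbed problem* are the strongly feasible bases of the original problem, and the pivots are the same. In the perturbed problem every basic arc is free, and every pivot sends at least $1/n$ units.

**Observation 2.** Suppose that $v$ hangs on an arc that is not free, that a residual arc $(v,v')$ has positive violation, and that $v'$ is not a descendant of $v$. If $(v,v')$ enters, the pivot is degenerate and the arc on which $v$ hung leaves.

Indeed, that arc has no residual capacity towards $v$, and all later arcs of the cycle are residual. We say that this pivot *rehangs* $v$.

**Observation 3.** An arc may be replaced by a directed path with the same capacity, flow and total cost without changing the pivot sequence.

A basic arc corresponds to a path of basic arcs. A nonbasic arc corresponds to a path with one nonbasic arc, of the same violation. This is the first arc if the path is empty and the last if it is full. The leaving rule preserves the correspondence. In particular, parallel arcs can be removed by subdivision.

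## 2. Upper Bounds

The analysis combines the arc fixing of Tardos [1985] with an amortization in the spirit of Radzik and Goldberg [1994]. The idea that slow progress eliminates many arcs at once appears, for shortest paths, in Hansen, Kaplan and Zwick [2014]. Lemma 2 adapts the level argument of Even and Tarjan [1975].

We work in the perturbed problem. Fix an optimal basis with flow $f^*$ and potentials $\pi^*$, and let $c^*_e$ be the absolute value of the reduced cost of $e$ in that basis. Let $f$ and $\pi$ be the flow and potentials at the start of the phase with parameter $\Delta$, and put

$$g(\Delta)=\frac{cf-cf^*}{\Delta}=\sum_e|f_e-f^*_e|\,\frac{c^*_e}{\Delta}.\tag{1}$$

By Observation 1, the phase has at most $2n\,g(\Delta)$ pivots. Moreover $g(\Delta)\le mU$. In the first phase this holds because $C\le\Delta$. In later phases it holds because all violations are initially less than $\Delta$.

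From now on we consider only phases after the first. Call an arc *open* if $f_e\ne f^*_e$, and orient the open arcs so that $f^*-f$ is a positive circulation on them. An open arc $e=(i,j)$ has violation less than $\Delta$ under $\pi$. It has violation $c^*_e$ under $\pi^*$, since its reverse is residual for $f^*$. Hence $\varphi=(\pi-\pi^*)/\Delta$ satisfies

$$\varphi(j)-\varphi(i)\ge c^*_e/\Delta-1.\tag{2}$$

Fix $\kappa\ge4$, and call an open arc *heavy* if $c^*_e>\kappa\Delta$.

**Lemma 1.** *At most $6m(\log n+3)/\kappa$ phases have a heavy arc.*

**Proof.** Every open arc lies on a directed cycle of at most $n$ open arcs. Summing (2) around that cycle shows that $c^*_e\le n\Delta$ for every open arc.

Suppose that $(i,j)$ is heavy, and follow its cycle from $j$ back to $i$. The value of $\varphi$ falls by at least $\kappa-1$ in total and by at most 1 in each step. It therefore meets the interval $[\varphi(i)+2s,\varphi(i)+2s+1]$ for every integer $s$ with $0\le s\le(\kappa-1)/2$. This gives at least $\max\{2,\kappa/3\}$ nodes at mutual distance 1 in the pseudometric $\min\{1,|\varphi(v)-\varphi(v')|\}$. A closed walk around the basis tree visits all of them, so the tree has length at least $\kappa/6$.

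A tree arc $e$ has length $\min\{1,c^*_e/\Delta\}$. If $c^*_e>0$, then $e$ is open, because it is free in $f$ but not in $f^*$. Consequently

$$\sum_{e:\ c^*_e\le n\Delta}\min\{1,c^*_e/\Delta\}\ge\kappa/6 .$$

As $\Delta$ ranges over the powers of 2, each arc contributes at most $\log n+3$ in total to the left side. ■

**Lemma 2.** *In a simple network, the heavy arcs contribute at most $32Un^2/\kappa$ to (1).*

**Proof.** Let $n_\theta$ be the number of nodes $v$ with $|\varphi(v)-\theta|\le1$, so that $\int n_\theta\,d\theta=2n$. Call the level $\theta$ *thin* if $n_\theta\le8n/\kappa$. The other levels have measure at most $\kappa/4$. By (2), a heavy arc $e$ crosses upward a set of thin levels of measure at least $c^*_e/\Delta-1-\kappa/4\ge c^*_e/(2\Delta)$.

The circulation $f^*-f$ carries as much flow down across a level as up. By (2), an open arc that crosses $\theta$ downward has both ends within 1 of $\theta$. So this flow is at most $Un_\theta^2$. The contribution of the heavy arcs is therefore at most

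$$2\int_{\text{thin}}Un_\theta^2\,d\theta\le2U\cdot\frac{8n}{\kappa}\cdot2n.\qquad■$$

Over the phases in which an arc is not heavy, its contributions to (1) are bounded by a geometric series with sum $2\kappa U$. If $P$ phases have a heavy arc, it follows that

$$\sum_\Delta g(\Delta)\le mU+2\kappa mU+P\cdot mU .$$

In a simple network the last term can be replaced by $32PUn^2/\kappa$. For general networks, take $\kappa=4+\sqrt{m\log n}$ and apply Lemma 1. For simple networks, either take $\kappa=4+(n^2\log n)^{1/3}$ and apply Lemma 1, or take $\kappa=4+n\sqrt{(\log C)/m}$ and use $P\le\lceil\log C\rceil$. This proves our first theorem.

**Theorem 1.** *Every execution of the scaling rule with strongly feasible bases, and hence every such execution of Dantzig's rule, has $O(nmU\sqrt{m\log n})$ pivots. In a simple network the number of pivots is also*

$$O\Big(nmU\min\big\{(n^2\log n)^{1/3},\ n\sqrt{(\log C)/m}\,\big\}\Big).\qquad■$$

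## 3. Building Blocks

Both examples depend on integers $L\ge4$, $k\ge0$ and $F\ge1$. Put

$$u=3\cdot2^k,\qquad K=4L+4,\qquad \delta_\ell=2^{L+1-\ell},\qquad c_\ell=K\delta_\ell\qquad(1\le\ell\le L+1).$$

We describe $L$ *rounds* of pivots, after which the execution may finish in any way. Every pivot of round $\ell$ has violation at least $\delta_\ell$. Supplies are defined to fit the initial flow. Unless stated otherwise, an arc has cost 0 and capacity 1 and is initially empty.

### 3.1 Tethers

It is convenient to allow some costs to change between pivots. A *tether* is an arc with capacity $10u$, initial flow $5u$, and a cost that we may change. Its flow will stay between $u$ and $9u$, so it is always free and basic. If $v$ hangs on a tether, a change in the cost *moves* $v$ and its descendants up or down by the same amount. A move in round $\ell$ must have an integer size that is at least $\delta_\ell$ and at most $O(K\delta_\ell)$.

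**Lemma 3.** *By adding $O(K)$ nodes and arcs per move, we obtain a network with fixed costs in which each move of round $\ell$ is replaced by pivots of violation at least $\delta_\ell$, and all other pivots are unchanged. The original arcs keep their violations until the last pivot of a move. During round $\ell$, every added arc has violation at most $\delta_\ell$, except for the next entering arc while a move is under way.*

**Proof.** Consider a move of size $J$ in round $\ell$, and let $h=\lceil J/\delta_\ell\rceil$. Its *switch* has nodes $w_0,\dots,w_h$. For $1\le j\le h$ it has a basic arc $(w_j,w_0)$ of cost $\min\{j\delta_\ell,J\}$ and a nonbasic arc $(w_j,w_{j-1})$ of cost 0. All capacities are $10u$. The basic arc $(w_h,w_0)$ initially carries $5u$ units, and the other arcs are empty. No violation in the switch exceeds $\delta_\ell$.

To make the move, enter $(w_j,w_{j-1})$ for $j=1,\dots,h$. The $j$th of these arcs has violation $\min\{j\delta_\ell,J\}\ge\delta_\ell$ when it enters. For $j<h$, the pivot rehangs the leaf $w_j$. The last pivot transfers the flow of the basic arc $(w_h,w_0)$ to the path of cost 0, and that arc is the only blocking arc. Thus $\pi(w_h)-\pi(w_0)$ falls from $J$ to 0, and afterwards no violation in the switch is positive.

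Replace each tether by its switches in series, each oriented according to the sign of its move. Add one more arc in series, with the final cost of the tether. Other pivot cycles pass through this series along free arcs only, so they are unaffected. ■

No cost introduced here is larger in magnitude than the largest move or tether cost.

### 3.2 Sending Flow One Unit at a Time

We use a reversible form of the doubling construction of Zadeh [1973]. Let $Z$ be a network with zero costs and terminals $x$ and $y$. A *schedule of length $R$* is a sequence of integer flows $f_0,\dots,f_R$ in $Z$ with two properties.

- In each $f_i$, the free arcs form a spanning forest of two trees that separates $x$ from $y$.
- The flow $f_{i+1}$ arises by sending one unit from $x$ to $y$ along a path with exactly one arc that is not free in $f_i$.

The number of free arcs is constant, so exactly one arc of the path is not free in $f_{i+1}$. Hence the reversed sequence is a schedule from $y$ to $x$, and every step has a unique blocking arc.

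**Observation 4.** Suppose that the basic arcs of $Z$ are its free arcs, and that $x$ and $y$ are joined outside $Z$ by arcs that stay free. If $\pi(x)-\pi(y)=\delta>0$, then each step of the schedule is a pivot of violation $\delta$, and no arc of $Z$ has a larger violation. We call this a *forward run*. If $\pi(y)-\pi(x)=\delta$, the reversed schedule gives a *backward run*.

Now add new terminals $\sigma$ and $\tau$. A *bridge* consists of four arcs $(\sigma,x)$, $(y,\tau)$, $(\sigma,y)$, $(x,\tau)$ of capacity $R+2$. It is used as follows.

| Steps | Resulting flows on the four arcs |
|---|---|
| Start | $(1,\ 1,\ 0,\ 0)$ |
| Run $Z$ forward, through the first two arcs | $(R+1,\ R+1,\ 0,\ 0)$ |
| Send one unit along $\sigma,y,\tau$ | $(R+1,\ R+2,\ 1,\ 0)$ |
| Send one unit along $\sigma,x,\tau$ | $(R+2,\ R+2,\ 1,\ 1)$ |
| Run $Z$ backward, through the last two arcs | $(R+2,\ R+2,\ R+1,\ R+1)$ |

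If a further, empty bridge is present, send one unit over the new $(\sigma,x)$ and the old $(x,\tau)$. Then send one unit over the old $(\sigma,y)$ and the new $(y,\tau)$. The old bridge is now full, and the new one is in its starting state.

At every stage exactly two bridge arcs are free, one at $x$ and one at $y$. So any number of bridges gives a schedule from $\sigma$ to $\tau$, with two runs of $Z$ per bridge. At most two consecutive bridges are partly used at any time.

Let $Z_0$ be a single arc $(x_0,y_0)$ of capacity 1, with its schedule of length 1. Obtain $Z_{i+1}$ from $Z_i$ by adding one bridge, which changes the length from $R$ to $2R+2$. Then $Z_k$ has $2k+2$ nodes, $4k+1$ arcs, capacities at most $u$, and a schedule of length $u-2$. In each run of $Z_k$, the arc $(x_0,y_0)$ is the entering arc $2^k$ times, in alternating directions. From now on $x$ and $y$ denote the terminals of $Z_k$.

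Finally, add $F$ *followers*. Each is a node with one arc to $x_0$ and one to $y_0$, and it initially hangs on the first. Just before $(x_0,y_0)$ enters in either direction, the followers are children of the higher of its two ends. We rehang each of them below the lower end, with violation $\delta$.

**Observation 5.** With the followers, each run of $Z_k$ has at least $2^kF$ pivots.

### 3.3 Induced Matchings

An *$(N,r,L)$-system* is a bipartite graph with classes $A$ and $B$ of $N$ vertices each, whose edges are partitioned into induced matchings $M_1,\dots,M_{L+1}$ of $r$ edges each. *Induced* means that no edge outside $M_\ell$ joins two vertices covered by $M_\ell$. Deleting edges preserves this property.

The next lemma is known. Part (a) is a version of the construction of Fischer et al. [2002], and part (b) is due to Ruzsa and Szemerédi [1978]. We include the short proofs.

**Lemma 4.** *(a) For every $L\ge4$ there is a system with $N=L^{O(\log\log L)}$ and $r\ge N/16$. (b) Whenever $N\ge3(L+1)$, there is a system with $r\ge N2^{-O(\sqrt{\log N})}$.*

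**Proof.** (a) Let $d$ be the least even integer above $16\ln(L+1)$. By Hoeffding's inequality and a union bound, there are vectors $v_1,\dots,v_{L+1}\in\{\pm1\}^d$ with $|\langle v_i,v_\ell\rangle|\le d/2$ for $i\ne\ell$. Let $A=B=\{1,\dots,d\}^d$. At least a quarter of the points $z\in A$ have $z+v_\ell\in B$. Split the residues modulo $2d$ into four equal intervals, and keep those of these points for which $\langle z,v_\ell\rangle$ lies in the most popular interval. Let $M_\ell$ consist of their edges $(z,z+v_\ell)$.

Suppose that an edge of $M_i$ joins $z$ to $z'+v_\ell$, where $z$ and $z'$ were kept for $\ell$. Then $\langle v_i,v_\ell\rangle\equiv d+e\pmod{2d}$ with $|e|<d/2$, so $i=\ell$. Finally, trim the matchings to equal size.

(b) By Behrend [1946], $\{1,\dots,\lfloor N/3\rfloor\}$ has a subset $S$ of the stated size with no three-term arithmetic progression. Let $M_\ell=\{(\ell+s,\ell+2s):s\in S\}$. An edge from $\ell+s$ to $\ell+2s'$ requires $2s'-s\in S$, which forces $s=s'$. ■

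## 4. A Lower Bound for the Scaling Rule

### 4.1 The Network

Take a system with $r\ge2L$, and delete edges so that $|M_\ell|=r+1-\ell$. Start with $t$, $Z_k$ and the followers. For each terminal $z\in\{x,y\}$, make two copies of $A\cup B$, place the edges of $M_\ell$ in copy $\ell\bmod2$, and add the following arcs.

- **Pipelines**, of capacity $u$. Each copy of $a\in A$ has a path $z=a_0\to a_1\to\dots\to a_K$. Each copy of $b\in B$ has a path $b_K\to\dots\to b_1\to b_0=t$.
- **Links**, of capacity $u$. Each edge $(a,b)\in M_\ell$ has an arc $(a_K,b_K)$ of cost $c_\ell$. A link and its two pipelines form a *lane* from $z$ to $t$. The lanes of $M_\ell$ and $M_{\ell+1}$ are internally disjoint.
- **Parking arcs** $(z,t)$ of capacity $u$, numbered $1,\dots,L+1$.

For each round $\ell$, add *rungs* numbered $j=1,\dots,2L$, with capacity $2u$ and cost $c_\ell-j\delta_\ell$. Odd rungs go from $y$ to $t$, and even rungs go from $x$ to $t$.

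Next add nodes $\beta_1,\dots,\beta_K$, put $\beta_0=t$, and join each $\beta_j$ to $\beta_{j-1}$ by $L+1$ parallel arcs of costs $\delta_1,\dots,\delta_{L+1}$. Give each pipeline node $v_j$ with $j\ge1$ a *pin* $(v_j,\beta_j)$ and a *drain* $(v_j,v_{j-1})$. We call these pipeline nodes and $\beta_1,\dots,\beta_K$ *loose*. Finally, add a node $q$ tethered to $t$, and an arc from every loose node to $q$.

Round $\ell$ starts in the following *resting basis*.

- The lanes of $M_\ell$ are full. All rungs, and all other arcs at loose nodes, are empty.
- Nodes $x$ and $y$ hang on their parking arcs numbered $\ell$, each carrying $u-1$ units. Earlier parking arcs are full and later ones are empty. The network $Z_k$ is at the start of its schedule.
- Each $\beta_j$ hangs on its arc of cost $\delta_\ell$, at height $j\delta_\ell$.
- The nodes of the $A$-pipelines on lanes of $M_\ell$, and of the $B$-pipelines not on those lanes, hang on their pins. All other pipeline nodes hang on their drains, at height 0.
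- Node $q$ is at height $(K+1)\delta_{\max\{1,\ell-1\}}$.

This basis is strongly feasible.

**Lemma 5.** *No violation in the resting basis of round $\ell$ exceeds $\delta_\ell$.*

**Proof.** Consecutive nodes of a pipeline differ in height by at most $\delta_\ell$, and so do consecutive nodes $\beta_j$. Pins and arcs to $q$ have nonpositive violation. So do the rungs, the parking arcs, and the arcs of $Z_k$ and its followers, because all their ends are at height 0.

The links of $M_\ell$ have violation 0. Any other link is empty and has positive cost. Its violation can be positive only if $a_K$ hangs on its pin and $b_K$ on its drain. Then $a$ and $b$ are both covered by $M_\ell$, which is impossible because $M_\ell$ is induced. ■

### 4.2 One Round

Write $\delta=\delta_\ell$. Suppose that $x$ and $y$ hang on parking arcs and that no arc at a loose node is free. We can then rearrange the loose nodes into any other strongly feasible position, provided that their old and new heights lie in $[-K\delta,K\delta]$:

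1. Move $q$ to height $-(K+1)\delta$, and rehang every loose node below $q$, children before parents.
2. Move $q$ to height $(K+1)\delta$, and rehang every loose node on its desired arc, parents before children.

Each of these pivots rehangs a leaf and has violation at least $\delta$.

The round begins with such a rearrangement. The nodes on lanes of $M_\ell$ are hung along their lanes towards $x$ or $y$, and those on lanes of $M_{\ell+1}$ along their lanes towards $t$. All other nodes return to their old positions. By Observation 3, each of these lanes now acts as a single nonbasic arc.

Call these lanes, the rungs and the parking arcs *routes*. Each terminal has exactly one basic route, which is free. We use two kinds of pivot.

- **Down.** An empty route enters that is cheaper than the basic route by at least $\delta$, and whose capacity exceeds the flow on the basic route. It takes over all of that flow, and the old route leaves empty.
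- **Up.** The basic route is a parking arc or a lane of $M_{\ell+1}$, with flow $u-1$. A full lane of $M_\ell$ enters, with violation at least $c_\ell/2$. One unit is sent, the old route leaves full, and the new route carries $u-1$.

In both cases the blocking route is unique. Repeat the following steps $|M_{\ell+1}|$ times.

1. Pivot both terminals up to lanes of $M_\ell$. Both are now at height $c_\ell$.
2. For $j=1,3,\dots,2L-1$, pivot $y$ down to rung $j$ and run $Z_k$ forward; then pivot $x$ down to rung $j+1$ and run $Z_k$ backward.
3. Pivot both terminals down to empty lanes of $M_{\ell+1}$, which cost $c_\ell-(2L+2)\delta$.

In each run the heights of $x$ and $y$ differ by $\delta$ in the required direction. A forward run changes the flows on their basic routes from $(u-1,u-1)$ to $(1,2u-3)$, and the backward run restores them. The routes thus stay free, and Observation 4 applies.

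Each terminal has one full lane of $M_\ell$ left. Pivot it up to that lane and then down to parking arc $\ell+1$. The flow is now that of the next resting basis, and a second rearrangement produces that basis.

### 4.3 Counting the Pivots

Apply Lemma 3 to remove the moves. Every pivot of round $\ell$ has violation at least $\delta_\ell$, and no violation exceeds $\delta_\ell$ when the round starts. So the phases with $\Delta/2>\delta_1$ are empty, and round $\ell$ is a complete phase with $\Delta/2=\delta_\ell$.

Since $|M_{\ell+1}|\ge r/2$, Observation 5 gives at least $rL^22^kF$ pivots. There are four moves per round. Apart from $Z_k$ and the followers, the network therefore has $O(NL)$ arcs, even after parallel arcs are subdivided. Its capacities are at most $10u$, and its costs are $O(L2^L)$.

Given $m$, $U$ and $C$, choose

$$k=\lfloor\log(U/30)\rfloor,\qquad F=\lfloor m/4\rfloor,\qquad L=\Big\lfloor\min\big\{\tfrac12\log C,\ \sqrt m\,2^{-\Gamma\sqrt{\log m}}\big\}\Big\rfloor,\qquad N=\lfloor\gamma m/L\rfloor .$$

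A small constant $\gamma$ keeps the number of arcs at most $m$ when $U\le2^{m/20}$. A large constant $\Gamma$ ensures that Lemma 4(b) gives $r\ge2L$. The costs are at most $C$ once $C$ exceeds an absolute constant. Since $rL\ge m2^{-O(\sqrt{\log m})}$, we obtain the following theorem.

**Theorem 2.** *Let $m$ and $C$ exceed suitable absolute constants, and let $30\le U\le2^{m/20}$. There is a simple network with at most $m$ arcs, capacities at most $U$ and costs of magnitude at most $C$ on which some execution of the scaling rule, from a suitable strongly feasible basis, has at least*

$$m^2\,U\min\{\log C,\sqrt m\}\cdot2^{-O(\sqrt{\log m})}$$

*pivots.* ■

Since $n\le m+1$, Theorem 1 and the bound of Ahuja and Orlin show that this is optimal up to the last factor.

## 5. A Lower Bound for Dantzig's Rule

The execution of Section 4 ignores arcs of large violation, such as the lower rungs. Dantzig's rule cannot ignore them. We therefore replace the rungs by paths that descend gradually, and we control the height of each pipeline node separately.

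### 5.1 The Network

Take an $(N,r,L)$-system and an integer $w\ge1$. A *wide arc* consists of $w$ parallel arcs of capacity $u$, labeled $1,\dots,w$. Start with $t$, $Z_k$, the followers, and four nodes $s_0,s_1,\sigma,\tau$ tethered to $t$.

Make two copies of $A\cup B$, and place $M_\ell$ in copy $\ell\bmod2$. Pipelines and links now consist of wide arcs, and all pipelines are numbered downward. In copy $i$ they are

$$s_i\to a_K\to\dots\to a_0\quad(a\in A),\qquad b_K\to\dots\to b_0\to t\quad(b\in B).$$

The link of $(a,b)\in M_\ell$ is $(a_0,b_K)$, with cost $c_\ell$. Number the lanes of each matching $1,\dots,r$. Every node $a_j$ or $b_j$ has a *pin* leading to its own *anchor*, which is a new node tethered to $t$. Pins never carry flow.

Add $r$ internally disjoint *stairways*, each a path of wide arcs

$$s_1=v_0\to v_1\to\dots\to v_{4L}=s_0 .$$

Tether the interior even nodes to $t$, the nodes $v_{4i+1}$ to $x$, and the nodes $v_{4i+3}$ to $y$.

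We use the schedule of Section 3.2 with $rwL+2$ bridges around $Z_k$. The first and last bridges are actual bridges at $\sigma$ and $\tau$. The others are represented by stairway arcs. For each stairway $j$, label $\lambda$ and $0\le i<L$, the four arcs of label $\lambda$ from $v_{4i}$ to $v_{4i+4}$ represent $(\sigma,x)$, $(x,\tau)$, $(\sigma,y)$ and $(y,\tau)$, in that order. These bridges are ordered lexicographically by $(j,\lambda,i)$.

Consider round $\ell$, and put $\delta=\delta_\ell$. Let $\rho=\delta$ if $\ell$ is odd and $\rho=-\delta$ if $\ell$ is even. Let $s_{\rm old}=s_{\ell\bmod2}$, and let $s_{\rm new}$ be the other node $s_i$. A pipeline is *active* if it lies on a lane of $M_\ell$ or $M_{\ell+1}$, and *idle* otherwise. The *base height* of a node on a lane is the cost of the lane for an $A$-node, and 0 for a $B$-node.

The following conditions hold at the start of round $\ell$.

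**(I1)** The heights of $s_{\rm old}$ and $s_{\rm new}$ are $c_\ell-\delta$ and $c_{\ell+1}+\delta$, which differ by $2L\delta$. On every stairway,

$$\pi(v_{2i})-\pi(v_{2i+2})=\pi(\sigma)-\pi(\tau)=\rho,\qquad \pi(v_{2i+1})-\pi(v_{2i})=\pi(z)-\pi(\sigma),\tag{3}$$

where $z\in\{x,y\}$ is the node to which $v_{2i+1}$ is tethered. The schedule is at its start if $\ell$ is odd and at its end if $\ell$ is even. Its basic arcs are its free arcs.

**(I2)** The lanes of $M_\ell$ are full, and their nodes hang along them towards $s_{\rm old}$. All other pipelines and links are empty. The nodes on lanes of $M_{\ell+1}$ hang along them towards $t$. The basic lane arcs have label 1 if $\ell$ is odd and label $w$ if $\ell$ is even. The anchor of each active node is at or above that node's base height.

**(I3)** Each idle node $a_j$ or $b_j$ hangs on its pin, at height $j\delta$.

We choose the initial flow and tether costs so that these conditions hold for $\ell=1$, with $\pi(\tau)=0$ and with the active anchors at base height. The resulting basis is strongly feasible.

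### 5.2 Transferring the Flow

No tether cost changes during this part of the round, so (3) remains true. It gives each stairway arc the same reduced cost as the bridge arc that it represents. Contracting the tethers turns the stairway arcs into those bridge arcs, with $\sigma$ and $\tau$ identified. As long as the tethers stay free, Observation 4 therefore lets us run the whole schedule, forward if $\ell$ is odd and backward if $\ell$ is even. Each pivot has violation $\delta$, and no stairway, bridge, follower or $Z_k$ arc has a larger violation.

As soon as the schedule has finished with label $\lambda$ on stairway $j$, we empty label $\lambda$ on lane $j$ of $M_\ell$ and fill it on lane $j$ of $M_{\ell+1}$.

*To fill the label,* rehang the nodes of the lane on their outgoing arcs of label $\lambda$, starting next to $t$. By (I2), this is unnecessary for the first label treated on the lane. Then enter the arc of label $\lambda$ at $s_{\rm new}$. This sends $u$ units along the lane. All of its arcs block and the last one leaves, so the nodes now hang towards $s_{\rm new}$.

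*To empty the label,* proceed symmetrically. Rehang the nodes towards $s_{\rm old}$ on label $\lambda$ if necessary, starting next to $s_{\rm old}$. Then enter the reversed arc at $t$. The arc at $s_{\rm old}$ leaves, so the nodes now hang towards $t$.

By (I1), all of these pivots have violation $\delta$.

**Observation 6.** The flow changes that belong to one pair $(j,\lambda)$ add up to a circulation of $u$ units around a cycle. At most two pairs are unfinished at any time, and each causes an imbalance of at most $u$ at a node. So the flow on the tether of a stairway node, including $s_0$ and $s_1$, stays within $2u$ of its initial value. Each of $\sigma$ and $\tau$ meets four bridge arcs, so its tether stays within $4u$. All tethers thus remain free.

**Lemma 6.** *No violation exceeds $\delta$ during the transfer.*

**Proof.** It remains to check the pipelines, links and pins. A node on a lane of $M_\ell$ is at its base height or $\delta$ below it. A node on a lane of $M_{\ell+1}$ is at its base height or $\delta$ above it. With (I2), this settles the lane arcs and the pins of active nodes. The idle pipelines are settled by (I3), since $\pi(s_i)\le K\delta$.

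Any other link $(a_0,b_K)$ is empty and has positive cost. It has an idle end, because the active matching in its copy is induced. If $a_0$ is idle, then $\pi(a_0)=0$ and $\pi(b_K)\ge-\delta$. If $b_K$ is idle, then $\pi(b_K)=K\delta\ge\pi(a_0)$. ■

### 5.3 Preparing the Next Round

Let $\ell<L$ and $\delta'=\delta/2$. We finish round $\ell$ by establishing (I1)–(I3) for round $\ell+1$. Only moves and degenerate pivots are used. All violations will be at most $\delta$ before each move, and every entering arc will have the largest violation.

**The stairways.** Every residual stairway arc now points away from $s_{\rm new}$, and none is basic. The higher of $\sigma$ and $\tau$ is the parent of $y$. By (3), each node tethered to $y$ is level with the higher of its two neighbors, and each node tethered to $x$ is level with the lower.

Move the parent of $y$ down by $\delta+\delta'$. This carries along the nodes tethered to $y$ and makes $\pi(\sigma)-\pi(\tau)=-\rho/2$. No stairway, bridge, follower or $Z_k$ arc now has violation above $\delta'$.

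Next, for $i=0,1,\dots,4L$, move each stairway node at distance $i$ from $s_{\rm new}$ down by $(\lfloor i/2\rfloor+1)(\delta+\delta')$. A node at distance $2i$ ends at height $c_{\ell+1}-(i+1)\delta'$, and each odd node ends level with the same neighbor as before. In particular, $s_{\rm new}$ ends at $c_{\ell+1}-\delta'$ and $s_{\rm old}$ at $c_{\ell+2}+\delta'$. This is (I1) for the next round. The tail of each residual stairway arc moves before its head, so its violation stays at most $\delta'$.

The move of $s_{\rm new}$ carries the lanes of $M_{\ell+1}$ to $\delta'$ below their base heights. The residual arcs that enter the moved set come from $t$ or from idle nodes $a_0$. They lead from height 0 to height $-\delta'$ and have nonnegative cost, so their violations are at most $\delta'$.

**The pipelines.** All pipelines outside the lanes of $M_{\ell+1}$ are empty. Consider one of them, with nodes $z_K,\dots,z_0$ at heights $h_K,\dots,h_0$. To make it idle in the next round, put $g_j=j\delta'$. To make it active on a lane of $M_{\ell+2}$, let every $g_j$ be its new base height plus $\delta$. We *reshape* the pipeline in two sweeps.

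1. For $j=K,\dots,0$, move the anchor of $z_j$ down to $\min\{h_j,g_j\}-\delta$. If $z_j$ does not already hang on its pin, rehang it there.
2. For $j=0,\dots,K$, move the anchor of $z_j$ up to $g_j$. If the pipeline is to be active, rehang $z_j$ on its outgoing lane arc with the label required by (I2).

**Lemma 7.** *Suppose that no violation exceeds $\delta$ and that the following conditions hold.*

*(a) The tail of every arc entering $z_K$ has height at most $\min\{h_K,g_K\}$ and is not a child of $z_K$.*

*(b) With $z_0$ at height $g_0$, every wide arc leaving $z_0$ has violation at most $\delta$, with equality for the lane arc if the pipeline is to be active.*

*Then every move of the reshaping has size at least $\delta$, and every entering arc has the largest violation, which is at least $\delta$. No violation exceeds $\delta$ before a move or at the end.*

**Proof.** Each anchor starts at or above its node, which gives the bound on the moves. By (a) and the order of the sweeps, $z_j$ is a leaf whenever it is treated.

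In the first sweep, a nonbasic pin acquires violation at least $\delta$ while all other violations are at most $\delta$, and it enters at once. The tail of each arc $(z_j,z_{j-1})$ is lowered before its head. After both are lowered the violation is at most $\delta$, because $h_j-h_{j-1}\le\delta$ and $g_j-g_{j-1}\le\delta$. Condition (a) covers the arcs entering $z_K$, whose costs are nonnegative.

In the second sweep, no node goes below the height it had after the first. So only the arcs leaving a node that has just been raised need checking. For $j=0$, this is condition (b). For $j>0$, the violation is $\delta'$ in the idle case. In the active case it is exactly $\delta$, because $z_{j-1}$ is then at its base height. ■

We reshape the pipelines in three groups.

1. *Make idle all $A$-pipelines outside the lanes of $M_{\ell+1}$.* Here $h_K=K\delta$ and $g_K=c_{\ell+1}$, while $s_0$ and $s_1$ are no higher than $c_{\ell+1}$. This gives (a). Condition (b) holds because $g_0=0\le h_0$.

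2. *Treat all $B$-pipelines outside the lanes of $M_{\ell+1}$,* making them active if they lie on lanes of $M_{\ell+2}$ and idle otherwise. Condition (b) is immediate. For (a), note that $h_K,g_K\ge0$ and that every node $a_0$ outside the lanes of $M_{\ell+1}$ hangs on its pin at height 0. A node $a_0$ on those lanes hangs towards $s_{\rm new}$ at height $c_{\ell+1}-\delta'$. Its other links lead to pipelines that are idle both before and after, for which $\min\{h_K,g_K\}=c_{\ell+1}$.

3. *Make active the $A$-pipelines on lanes of $M_{\ell+2}$.* Condition (a) holds because $\pi(s_{\rm old})=c_{\ell+2}+\delta'\le\min\{c_{\ell+1},c_{\ell+2}+\delta\}$. For (b), the link of the lane has violation exactly $\delta$. Since $M_{\ell+2}$ is induced, every other link from $a_0$ leads to an idle node at height $c_{\ell+1}\ge c_{\ell+2}$.

Conditions (I2) and (I3) now hold for round $\ell+1$.

### 5.4 Counting the Pivots

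Each round has $O(NL)$ moves. Every anchor is repositioned at least once in any two consecutive preparations, so all moves of round $\ell$ have size $O(K\delta_\ell)$. All heights are $O(K\delta_1)$ in magnitude. Lemma 3 therefore adds $O(NL^3)$ nodes and arcs and gives a network with fixed costs of magnitude $O(L2^L)$. Every entering arc has the largest violation, so the pivots form an execution of Dantzig's rule. By Observation 5, there are at least $2rwL^22^kF$ of them.

Subdividing the wide arcs would create too many nodes, so we separate their members in another way. Let $w=p^2$, and view the labels as pairs $(\alpha_0,\alpha_1)\in\{1,\dots,p\}^2$. Color the ends of wide arcs by the parity of their positions along a stairway or a lane, giving idle pipelines the same colors as active ones. This is a proper 2-coloring, because the stairways have even length.

For each node $v$ of color $i$, create $p$ nodes $(v,\alpha)$ joined to $v$ by tethers of cost 0. Attach each arc with label $(\alpha_0,\alpha_1)$ to $(v,\alpha_i)$ in place of $v$. The members of a wide arc are no longer parallel. Arcs with the same label still meet at the same node, so Observation 6 applies to the new tethers. They stay free, and the pivots are unchanged. We subdivide the remaining parallel arcs, which lie in the switches and the two actual bridges.

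Apart from $Z_k$ and the followers, the resulting simple network has $O(NLp+NL^3)$ nodes and $O(NLp^2+NL^3)$ arcs. Let $\gamma$ be a small constant. Suppose that $n\le m$, that $30\le U\le2^{n/20}$, and that

$$NL^3\le\gamma n,\qquad NLm\le\gamma n^2.\tag{4}$$

Choose $k=\lfloor\log(U/30)\rfloor$, $F=\lfloor n/4\rfloor$ and $p=\lfloor\sqrt{\gamma m/(NL)}\rfloor\ge1$. Then $NLp\le\gamma n$ and $\gamma m/4\le NLw\le\gamma m$. The network has at most $n$ nodes and $m$ arcs, and the number of pivots is

$$\Omega\big((r/N)\,nmUL\big).\tag{5}$$

Take $L=\lfloor\frac12\log C\rfloor$ and the system of Lemma 4(a), for which $r/N\ge1/16$. If $\log C\le n^{\eta/\log\log n}$, then $NL^3\le n^{O(\eta)}$. So (4) holds for $m\le n^{2-\varepsilon}$ when $\eta$ is small and $n$ is large. This completes the proof of our last theorem.

**Theorem 3.** *For every $\varepsilon>0$ there is an $\eta>0$ such that the following holds for all sufficiently large $n$. Let $n\le m\le n^{2-\varepsilon}$ and $30\le U\le2^{n/20}$, and let $C$ exceed a suitable absolute constant and satisfy $\log C\le n^{\eta/\log\log n}$. Then there is a simple network with at most $n$ nodes and $m$ arcs, capacities at most $U$ and costs of magnitude at most $C$ on which Dantzig's rule makes $\Omega(nmU\log C)$ pivots, for a suitable strongly feasible starting basis and a suitable resolution of ties among entering arcs. The same bound holds for the scaling rule.* ■

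**Remark.** Add $\Theta(m)$ empty arcs of cost $\delta_1$ between the followers. These never have positive violation during the rounds. Each pivot on $(x_0,y_0)$ is preceded by a change in the potential of every follower. An implementation that examines all arcs at a node whose potential changes therefore takes $\Omega(m^2U\log C)$ time on this execution. The heap implementation of Dantzig's rule by Ahuja and Orlin is of this kind, so their bound on its arc scanning is also tight in the range of Theorem 3.

## 6. Conclusions

In the range of Theorem 3, the worst case of both the scaling rule and Dantzig's rule is $\Theta(nmU\log C)$ pivots. A better bound there must restrict the starting basis or specify the entering arc further. Outside that range the analysis of Ahuja and Orlin can be improved, both for dense simple networks and for very large costs. With unrestricted costs and $U$ as in Theorem 2, the worst case of the scaling rule is $m^{5/2\pm o(1)}U$.

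Several questions remain. With $m=n$, bound (5) and Lemma 4(b) show that Dantzig's rule retains the factor $\log C$, up to a factor $m^{o(1)}$, until $\log C$ is of order $m^{1/4}$. We do not know where between $m^{1/4}$ and $m^{1/2+o(1)}$ the factor saturates for that rule. We also do not know whether $\sqrt{\log C}$ is the right factor for dense simple networks. Finally, our examples do not cover unit capacities, prescribed tie-breaking orders, or the specialized bounds for assignment and shortest path problems.
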